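# Limits of Counting Monotone Classifications with Three Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner can choose its queries by counting the monotone classification functions that each answer would leave. Soons gave a fast dynamic program for these counts when the data have two attributes and two class labels. We study how far this can be extended to $n$ points with three attributes.

With two labels, we show that the counts can be found in time $2^{O(\sqrt n\log n)}$. With three labels, three attributes can simulate any ferromagnetic two-spin system whose weights are powers of two. The underlying construction gives three limits for three labels.

- Every subtraction-free dynamic program for the weighted count needs $2^{\Omega(n)}$ operations on an infinite family of datasets. This bound is unconditional and optimal up to the constant in the exponent.
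- Approximate counting and approximate uniform sampling take polynomial time if and only if they do so on arbitrary posets.
- Exact counting takes time $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$ if and only if it does so on arbitrary posets. Both are equivalent to such a bound for #3SAT in the number of clauses.

# Chapter 1. Introduction

Consider a bank that rates loan applications by income, savings and years of employment. An applicant who is at least as well off in all three respects should not get a worse rating. Expert ratings are expensive, so the bank wants to ask about informative applications first. One way to find them is to count the consistent ratings of the whole file that each possible answer would leave.

It may look unimportant whether the expert answers *reject* or *accept*, or may also answer *refer*. We will see that this choice changes the structure of the counting problem. With two answers, a consistent rating is described by one planar surface. With three answers there are two surfaces, and together they can carry an arbitrary network.

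## 1.1 Counting and monotonicity

A *dataset with $d$ attributes* is a finite set $X\subset\mathbb R^d$, ordered coordinatewise. A *classification function* with $k$ labels is an order-preserving map $f:X\to\{0,\dots,k-1\}$. We write $\Omega_k(X)$ for the number of these functions. The downset and upset of a point, both including the point itself, are ${\downarrow}x$ and ${\uparrow}x$.

For $k=2$, classification functions correspond to lower sets. They also correspond to antichains, by taking the minimal points with label 1. Fixing the label of $x$ gives

$$\Omega_2(X)=\Omega_2(X\setminus{\downarrow}x)+\Omega_2(X\setminus{\uparrow}x).\tag{1}$$

Ties in an attribute can be broken according to a linear extension without changing the order. After that, a point $x$ can be replaced by the points $x+(j\eta,-j\eta,0)$, $j=1,\dots,M$, for small $\eta>0$. We call these points *twins* and $M$ the *multiplicity* of $x$. Twins are mutually incomparable and relate to all other points as $x$ did. Thus assigning multiplicities to a three-attribute dataset gives another three-attribute dataset.

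## 1.2 Research objective

Soons [17] selects queries using the two terms of (1). He computes them by dynamic programming for two attributes, a case whose tractability is also recorded in [14]. He observes that his recursion does not carry over to three attributes, and asks about more labels and about approximation.

Counting lower sets of general posets is #P-complete [15]. Approximating their number is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs [8]. For two attributes and an unbounded number of labels, #P-hardness follows from the theorem of Dittmer and Pak on linear extensions [6]. These results leave either the number of attributes or the number of labels unbounded. Our main question is:

*Does a restriction to three attributes make counting substantially easier than it is on general posets?*

We divide it into three parts:

*How large must a dynamic program be?*

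*Does it help to settle for an approximation?*

*Can an exact algorithm of any kind save a power of $n$ in the exponent?*

Exponents of size $o(n)$ have recently been obtained for hard counting problems; see [18] and its references. We do not assume the exponential time hypothesis. Our statements about general algorithms are equivalences.

## 1.3 Structure of this paper

Chapter 2 treats two labels. Chapter 3 constructs the datasets used for three labels. Chapter 4 proves the lower bound for dynamic programming, and Chapter 5 proves the two equivalences. Chapter 6 returns to the questions above.

# Chapter 2. Counting with two labels

We turn antichains into triangulations. The correspondence is a form of the Scarf complex and its realization as a convex hull [1]. The same planar structure was used for an optimization problem in [4]. For counting, we need a description that can be checked one triangle at a time.

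## 2.1 Antichains and triangulations

Add three *guards* $(K,0,0)$, $(0,K,0)$ and $(0,0,K)$. Draw every point at its first two coordinates, and regard the third as its height.

Only the order along each axis matters. We may therefore assume that the data coordinates are positive, that any two on the same axis differ by a factor of at least 100, and that $K$ is at least 100 times each of them. We may also assume that the drawing has no three points on a line and no four on a circle. Choosing the points one at a time achieves this with polynomially many bits. All data points are drawn inside the triangle of the guards.

A triple is *balanced* if it can be written $(u,v,w)$ so that $u$ is strictly largest in the first coordinate, $v$ in the second and $w$ in the third.

**Lemma 1.** *Let $S\subseteq X$. The drawing of $S$ and the guards has a triangulation that uses all these points and only balanced triples if and only if $S$ is an antichain. This triangulation is unique.*

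*Proof.* Take a balanced triple $(u,v,w)$ and scale the axes so that its three maxima equal 1. Its other coordinates then lie in $[0,0.01]$. Hence $u,v,w$ are drawn counterclockwise, and their plane has equation $\lambda\cdot x=1$ with all $\lambda_i\in[0.97,1.03]$. A point that exceeds one of the three maxima is strictly above this plane. A point smaller than all three maxima is strictly below it.

Suppose a triangulation as stated exists. Let $pq$ be an interior edge, with triangles $pqr$ and $pqr'$. Name its ends so that $p$ exceeds $q$ in exactly one coordinate. In both triples, $p$ supplies the maximum of that coordinate. The third vertex supplies one of the other two maxima, and which one it supplies determines its side of $pq$. So $r$ and $r'$ supply different maxima. It follows that $r'$ exceeds the maximum supplied by $q$ in $pqr$, and lies strictly above the plane of $pqr$.

The piecewise linear height function is therefore strictly convex across each interior edge. Its graph is the lower convex hull of the points, which proves uniqueness. If $p'\prec p$ in $S$, then $p'$ is strictly below the plane of a triangle at $p$, contradicting convexity. So $S$ is an antichain.

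Conversely, let $S$ be an antichain. For $p\in S$, the function $\sum_i x_i/p_i$ equals 3 at $p$ and is at least 100 at the guards and the other points of $S$. Thus $p$ is a vertex of the lower hull.

Consider a lower facet, in the plane $z=c-\alpha x-\beta y$. The first two guards give $\alpha K\ge c$ and $\beta K\ge c$. If $c\le0$, the plane would have nonpositive height over the whole guard triangle, although the facet has a vertex of positive height. So $c>0$, and the plane is $\lambda\cdot x=1$ with all $\lambda_i>0$.

Every point $p$ of the facet that belongs to $S$ or is a guard has $\lambda_ip_i\ge1/3$ for some $i$. By the factor 100, it is strictly largest in coordinate $i$ among these points. There are therefore exactly three of them, and they are balanced. □

## 2.2 Counting the triangulations

We use Theorem 5 of Marx and Miltzow [13]. Its input is a set of $n$ planar points in general position and a list $\Lambda$ of empty triangles, whose vertices and edges are annotated with strings of polynomial length. It counts the annotated triangulations of the whole point set that have all their annotated triangles in $\Lambda$, in time $(n|\Lambda|)^{O(\sqrt n)}$.

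**Theorem 1.** *For $n$ points with three attributes, $\Omega_2(X)$ and both terms of (1), for every $x$, can be computed in time $2^{O(\sqrt n\log n)}$.*

*Proof.* For each balanced triple $\tau$, fix one triangulation of all points drawn in its triangle. Annotate the interior edges of this triangulation with $\tau$, and leave all other annotations blank. Put all the resulting small triangles in $\Lambda$. Then $|\Lambda|=O(n^4)$.

An edge annotated $\tau$ forces both small triangles next to it. So if one small triangle belonging to $\tau$ is used, all of them are. The valid annotated triangulations are thus in bijection with the triangulations of Lemma 1, over all $S$, and hence with the antichains. Applying this algorithm to $X\setminus{\downarrow}x$ and $X\setminus{\uparrow}x$ gives the remaining counts. □

In the next chapter we prepare datasets on which a third label removes this planarity.

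# Chapter 3. Storing graphs in three attributes

## 3.1 Books

A *book* is a simple graph on *positions* $1,\dots,T$ whose edges, called *arcs*, are divided over three *pages*. No page may contain arcs $(i,j)$ and $(i',j')$ with $i<i'<j<j'$. The following fact is known [9]; we include a short proof.

**Lemma 2.** *A simple graph with $m\ge2$ vertices and edges in total can be turned into a book, in polynomial time, by replacing each edge with a path of length $O(\log m)$.*

*Proof.* Create positions from left to right, and keep one stack per page. Pushing a token at one position and popping it at another creates an arc. Arcs made by the same stack cannot cross.

Number the edges. Start with one position per vertex, which pushes a token for each incident edge on stack 1. A *move* creates a position that pops one token and pushes it on another stack.

For each bit of the edge numbers, starting with the least significant, move every token to stack 2 or 3 according to that bit. Then move all of stack 2 back, followed by all of stack 3. Each round is a stable partition, so the tokens end up sorted. Finally, pop the two tokens of each edge at one new position. □

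## 3.2 The book dataset

Let $d_p(h)$ be the number of arcs $(i,j)$ on page $p$ with $i<h<j$. For an arc $e=(i,j)$ on that page, put $d(e)=\max(d_p(i),d_p(j))$. Then

$$d_p(h)>d(e)\qquad\text{whenever } i<h<j.\tag{2}$$

Indeed, every arc of the page that passes strictly over $i$ or $j$ also passes over $h$, and $e$ passes over $h$ but over neither end. Using a third order to encode one page is related to the representation of outerplanar graphs in [10].

Let $H$ exceed all these depths, and write $\langle i,t\rangle=(10i+t,-10i+t)$. The *book dataset* has the following points.

| Point | First two attributes | Third attribute |
|---|---|---|
| $\alpha_i,\ a_i$ | $\langle i,2\rangle,\ \langle i,3\rangle$ | $d_1(i)$ |
| arc $e=(i,j)$, page 1 | $(10j+5,-10i+5)$ | $d(e)$ |
| $\mu_i$ | $\langle i,3\rangle$ | $2H$ |
| $\beta_i$ | $\langle i,0\rangle$ | $3H$ |
| $b_i,\ \nu_i$ | $\langle i,0\rangle,\ \langle i,1\rangle$ | $4H-d_2(i)$ |
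| arc $e=(i,j)$, page 2 | $(10i-1,-10j-1)$ | $4H-d(e)$ |
| $c_i,\ \gamma_i$ | $\langle i,3\rangle,\ \langle i,4\rangle$ | $6H-d_3(i)$ |
| arc $e=(i,j)$, page 3 | $(10i-1,-10j-1)$ | $6H-d(e)$ |

The first two rows form the *bottom layer* and the last two the *top layer*.

**Lemma 3.** *The order of the book dataset is generated by:*

1. *the chains $\alpha_i\prec a_i\prec\mu_i\prec c_i\prec\gamma_i$ and $\beta_i\prec b_i\prec\nu_i\prec c_i$;*
2. *for each arc $e=(i,j)$, the relations $a_i,a_j\prec e$ on page 1, $e\prec b_i,b_j$ on page 2, and $e\prec c_i,c_j$ on page 3;*
3. *some relations placing an arc of page 2 below a point of the top layer.*

*Proof.* Points belonging to different positions are incomparable in the first two attributes. Within one position, the table gives exactly the relations generated by item 1.

In the first two attributes, an arc $(i,j)$ of page 1 is above the points at positions $i,\dots,j$. An arc of page 2 or 3 is below them. Both kinds are incomparable to the points at other positions.

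On its own page, (2) removes the arc's relations with positions strictly between $i$ and $j$. Two arcs of the same page are comparable in the first two attributes only if they are nested. The inner arc then has greater depth by (2), so the third attribute makes them incomparable.

In all remaining comparisons that involve an arc, the third attribute disagrees with the first two, except when a page-2 arc is below a top-layer point. □

The relations in item 3 explain why we want three labels. They hold automatically if page 2 uses the labels $\{0,1\}$ and the top layer uses $\{1,2\}$. Both parts can then still vary.

# Chapter 4. Bounding dynamic programming

Give label $j$ at point $x$ a weight $w_{x,j}$, for example a prior preference. The *weighted count* is the polynomial

$$\sum_{f}\ \prod_{x\in X}w_{x,f(x)},$$

where $f$ ranges over the classification functions. A *subtraction-free dynamic program* is a circuit that computes this polynomial from the weights and nonnegative constants by binary additions and multiplications [11]. Its size is its number of nodes. The circuit may depend on $X$ in any way.

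For two attributes and fixed $k$, polynomial size suffices. Process the points lexicographically. For each $j$, remember the smallest second attribute seen with a label of at least $j$. These values determine the allowed labels of the next point.

Our lower bound follows the usual rectangle method, which was applied to expander formulas in [3].

**Lemma 4.** *Let $V\subseteq X$ with $|V|\ge2$. Let $\Gamma$ be a graph on $X$ in which every edge $e$ is a comparable pair $u\prec v$, equipped with a set $A_e\in\{{\downarrow}v,{\uparrow}u\}$. Suppose that:*

- *each $A_e$ has at most $\kappa$ points, and each point lies in $A_e$ for at most $\kappa$ edges $e$;*
- *every partition of $X$ into two parts, each containing at least a third of $V$, cuts at least $s$ edges.*

*Then every subtraction-free dynamic program for three labels has size at least $(1-2^{-\kappa})^{-s/\kappa^3}$. If all the $A_e$ are downsets, the same holds for two labels.*

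*Proof.* Remove nodes that compute zero or do not lead to the output. Since nothing cancels, each node $g$ has a set $X_g$ such that all its monomials contain exactly one variable for each point of $X_g$, and no others.

Trace the monomial of a function $f$ backwards from the output. At an addition, go to a child containing the current monomial. At a multiplication, split the monomial and go to a child covering at least half of its points in $V$. Stop at the first node $g$ with $|X_g\cap V|\le2|V|/3$. Then also $|X_g\cap V|\ge|V|/3$.

If $f$ and $f'$ stop at the same node $g$, we may replace the part of $f$ on $X_g$ by that of $f'$. The result is again a monomial of the output, so it is monotone.

Now activate each edge of $\Gamma$ by an independent fair coin. Give label 0 to the union of the activated downsets. Give label 2 to the remaining points of the activated upsets, and label 1 to everything else. This random function is monotone, and each label depends on at most $\kappa$ coins.

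For an edge with $A_e={\downarrow}v$, consider the events $f(u)=1$ and $f(v)=0$. For an edge with $A_e={\uparrow}u$, consider $f(u)=2$ and $f(v)=1$. Each event is possible, so it has probability at least $2^{-\kappa}$. If $X_g$ cuts the edge, one of its two events fails for every function stopping at $g$. Otherwise we could combine two such functions into one with $f(u)>f(v)$.

This gives at least $s$ forbidden events, indexed by cut edges. Each shares a coin with at most $\kappa^3$ of them, itself included. We can therefore select at least $s/\kappa^3$ that depend on disjoint sets of coins. The probability of stopping at $g$ is at most $(1-2^{-\kappa})^{s/\kappa^3}$, and summing over $g$ proves the bound. If all the sets are downsets, label 2 is never used. □

Dujmović, Sidiropoulos and Wood [7], building on [2], constructed expanders that are books. That is, there are constants $\Delta,\eta>0$ and infinitely many books of maximum degree at most $\Delta$ in which every set $S$ of at most half the positions has at least $\eta|S|$ arcs leaving it.

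**Theorem 2.** *For infinitely many $n$, some dataset of $n$ points with three attributes requires subtraction-free dynamic programs of size $2^{\Omega(n)}$ for three labels. For two labels, the corresponding statement holds with $2^{\Omega(\sqrt n)}$.*

*Proof.* Take the dataset of an expander book and omit the points $\alpha_i,\beta_i,\gamma_i$. Then $n=\Theta(T)$. Define $\Gamma$ as follows, where $e$ is an arc with an end at $i$.

| Edge of $\Gamma$ | Its set |
|---|---|
| $a_i\prec\mu_i$ | ${\downarrow}\mu_i$ |
| $b_i\prec\nu_i$ | ${\downarrow}\nu_i$ |
| $\mu_i\prec c_i$ | ${\uparrow}\mu_i$ |
| $\nu_i\prec c_i$ | ${\uparrow}\nu_i$ |
| $a_i\prec e$, page 1 | ${\downarrow}e$ |
| $e\prec b_i$, page 2 | ${\downarrow}b_i$ |
| $e\prec c_i$, page 3 | ${\uparrow}e$ |

None of these sets involves a relation from item 3 of Lemma 3. Since the degree is bounded, the first condition of Lemma 4 holds with a constant $\kappa$.

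Take $V=\{c_1,\dots,c_T\}$. A partition as in Lemma 4 separates $c_i$ from $c_j$ for $\Omega(T)$ arcs $(i,j)$. For each of them, $\Gamma$ has a path from $c_i$ to $c_j$ that uses only the arc and points at positions $i$ and $j$. Each edge lies on boundedly many of these paths. Hence $s=\Omega(T)$.

For two labels, take the vertices and edges of a square grid, with each vertex below its incident edges. By Schnyder's theorem [16], this poset has a representation with three attributes, as it does for every planar graph. Use the incidences as $\Gamma$, downsets throughout, and the grid vertices as $V$. A partition as in Lemma 4 separates the ends of $\Omega(\sqrt n)$ grid edges, so $s=\Omega(\sqrt n)$. □

Listing all functions gives a circuit of size $O(n3^n)$, so the bound for three labels has the right order in the exponent. We next turn to algorithms that are not restricted in form.

# Chapter 5. Simulating general posets

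## 5.1 Spins on a book

**Lemma 5.** *On a book with $T\ge2$ positions, let*

$$q(\sigma)=\sum_{\text{arcs }(i,j)}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i,\qquad \sigma\in\{0,1\}^T,$$

*have integer coefficients with $J_{ij}\ge0$. Let $\|q\|$ be the sum of their absolute values, and let $0<\delta<1$. By adding six points to the book dataset and assigning multiplicities, we obtain a dataset $X$ and a number $C>0$ such that:*

1. *for each $\sigma$, at least $C2^{q(\sigma)}$ three-label classification functions have $f(a_i)=\sigma_i$ for all $i$;*
2. $\Omega_3(X)\le(1+\delta)\,C\sum_\sigma2^{q(\sigma)}$.

*The size of $X$ is $O(\|q\|+T\log(T/\delta))$. Both $X$ and $C$ are computable in time polynomial in this bound.*

*Proof.* Put $B=10T+10$. Add two *pins*, $(B,B,H)$ and $(-B,-B,5H)$. The first is above the bottom layer and the second is below the top layer. They have no other relations so far. We first count the functions that give both pins label 1.

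The points $a_i,b_i,c_i$ keep multiplicity one, and we use their names for their labels. A *configuration* is a choice of these labels with $a_i\le1\le c_i$ and $b_i\le c_i$. Ignoring item 3 of Lemma 3, each twin of another point independently has the following number of available labels.

| Point | Number of labels | Value if $a_i=b_i=c_i-1=\sigma_i$ for all $i$ |
|---|---|---|
| $\alpha_i$ | $a_i+1$ | $2^{\sigma_i}$ |
| $\beta_i$ | $b_i+1$ | $2^{\sigma_i}$ |
| $\gamma_i$ | $3-c_i$ | $2^{1-\sigma_i}$ |
| $\mu_i$ | $c_i-a_i+1$ | $2$ |
| $\nu_i$ | $c_i-b_i+1$ | $2$ |
| arc, page 1 | $2-\max(a_i,a_j)$ | $2^{(1-\sigma_i)(1-\sigma_j)}$ |
| arc, page 2 | $\min(b_i,b_j)+1$ | $2^{\sigma_i\sigma_j}$ |
| arc, page 3 | $\min(c_i,c_j)$ | $2^{\sigma_i\sigma_j}$ |

The *weight* of a configuration is the product of these numbers over all twins. It is an upper bound on the number of monotone extensions. Call position $i$ *good* if $a_i=b_i=c_i-1$, and call a configuration good if all its positions are. In a good configuration all page-2 arcs have labels at most 1. Item 3 then holds automatically, so the weight is the exact number of extensions.

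*Encoding $q$.* Give arc $(i,j)$ multiplicity $J_{ij}$. By the last column, this produces the quadratic part of $q$ in the exponent. Correct the coefficient of each $\sigma_i$ with twins of $\alpha_i$ or $\gamma_i$. This uses $O(\|q\|)$ twins, and the weights of good configurations become a known constant times $2^{q(\sigma)}$. Let $r_i$ be the number of twins used so far whose factor involves position $i$.

*Making positions good.* Put $s_i=3r_i+u$, with $u$ chosen below. Add $3s_i$ twins to each of $\alpha_i,\beta_i$, add $4s_i$ to each of $\mu_i,\nu_i$, and add $6s_i$ to $\gamma_i$. They contribute

$$\big(\phi(a_i,c_i)\,\phi(b_i,c_i)\big)^{s_i},\qquad \phi(a,c)=(a+1)^3(c-a+1)^4(3-c)^3.$$

We have $\phi(0,1)=\phi(1,2)=128$, whereas $\phi(0,2)=81$, $\phi(1,1)=64$ and $\phi(2,2)=27$. All good configurations thus receive the same factor.

If position $i$ is bad, resetting it to $(0,0,1)$ multiplies the weight by at least

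$$(128/81)^{s_i}\,3^{-r_i}\ge(3/2)^u.$$

This reset is at most 12-to-one. So the configurations with a bad position carry at most a fraction $12T(2/3)^u$ of the total weight. Choose $u=O(\log(T/\delta))$ to make this at most $\delta/4$. The total weight is then at most $1+\delta/2$ times the weight of the good configurations.

*Fixing the pins.* Let $n_0$ be the number of points so far. Add the four points

$$(B,B,-1),\quad(B+1,B+1,H),\quad(-B-1,-B-1,5H),\quad(-B,-B,7H),$$

each with multiplicity $R$. Each pin gets one group below it and one above it. All other relations of these groups follow through their pin.

A pin with label $j$ therefore contributes $((j+1)(3-j))^R$. The total contribution is $16^R$ if both pins have label 1, and at most $12^R$ otherwise. Choose $R=O(n_0+\log(1/\delta))$ so that $3^{n_0}12^R\le(\delta/2)16^R$. The good configurations have total weight at least one, so both claims follow. Here $C$ is $16^R$ times the common ratio between the weight of a good configuration and $2^{q(\sigma)}$. □

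## 5.2 Spins on any graph

For a simple graph $G=(V,E)$, an integer $J\ge1$ and integers $h_v$, define

$$W(\sigma)=2^{J\sum_{uv\in E}\sigma_u\sigma_v+\sum_vh_v\sigma_v},\qquad Z=\sum_{\sigma\in\{0,1\}^V}W(\sigma).$$

**Proposition 1.** *Let $m=|V|+|E|\ge2$ and $0<\delta<1$. There are a three-attribute dataset $X$, points $a_v\in X$ and a number $C>0$ such that at least $CW(\sigma)$ three-label classification functions restrict to $\sigma$ on the points $a_v$, and*

$$CZ\le\Omega_3(X)\le(1+\delta)CZ.$$

*The dataset is obtained by assigning multiplicities to $O(m\log m)$ points. Its size is*

$$O\Big(\big(J+\log(m/\delta)\big)\,m\log m+\sum_v|h_v|\Big),$$

*and $X$ and $C$ are computable in time polynomial in this bound.*

*Proof.* Apply Lemma 2, and let $\ell=O(\log m)$ bound the path lengths. On each path, give one arc the term $J\sigma_i\sigma_j$. Give each other arc, called a *wire*, the term

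$$-t(\sigma_i-\sigma_j)^2=2t\sigma_i\sigma_j-t\sigma_i-t\sigma_j.$$

Keep the terms $h_v\sigma_v$.

Fix the spins at the ends $u,v$ of a path. Its interior spins are determined by the set of wires whose ends disagree. The empty set contributes $2^{J\sigma_u\sigma_v}\ge1$. If $2^t\ge\ell$, all other sets together contribute at most

$$2^J\big((1+2^{-t})^\ell-1\big)\le2^{J+1-t}\ell.$$

For a suitable $t=J+O(\log(m/\delta))$, summing over the interior spins of all paths thus gives a value between $W(\sigma)$ and $(1+\delta/3)W(\sigma)$. Now apply Lemma 5 with error $\delta/3$. □

In particular, the labels of the points $a_v$ under a uniformly random classification function are within total variation distance $\delta$ of the distribution $W/Z$.

## 5.3 Approximate counting and sampling

An *approximation scheme* estimates a count to relative error $\delta$, with probability at least $3/4$. A *sampler* draws an object within total variation distance $\delta$ of uniform. Both must run in time polynomial in the input size and $1/\delta$.

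**Theorem 3.** *The following are equivalent.*

1. *There is an approximation scheme for three attributes and three labels.*
2. *There is a sampler for three attributes and three labels.*
3. *There is an approximation scheme for independent sets in bipartite graphs.*
4. *For every fixed number of labels, there are an approximation scheme and a sampler for arbitrary posets.*

*Proof.* Let $G$ be bipartite, with sides $U$ and $U'$, and let $i(G)$ be its number of independent sets. Regard $u\in U$ as chosen if $\sigma_u=1$, and $v\in U'$ as chosen if $\sigma_v=0$. Take $h_u=-J\deg(u)$ on $U$ and $h_v=0$ on $U'$. Then $W(\sigma)=2^{-Je}$, where $e$ is the number of edges with both ends chosen.

Deleting an edge at most doubles the number of independent sets. Hence

$$i(G)\le Z\le\sum_{F\subseteq E}2^{-J|F|}\,i(G-F)\le i(G)\,(1+2^{1-J})^{|E|}.$$

For a suitable $J=O(\log(m/\delta))$, the right side is at most $(1+\delta)i(G)$. Proposition 1 now shows that 1 implies 3. It also turns a sampler as in 2 into a sampler for independent sets of bipartite graphs, which gives 3 by self-reducibility [12].

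Statement 3 gives an approximation scheme for lower sets of arbitrary posets [8]. By (1) and [12], it also gives a sampler. The $k$-label functions on a poset $P$ correspond to the lower sets $\{(x,j):f(x)<j\}$ of $P\times\{1,\dots,k-1\}$, with the second factor ordered in reverse. So 3 implies 4, and 4 includes 1 and 2. □

## 5.4 Exact counting

Recovering $Z$ exactly requires a very small $\delta$, and thus large multiplicities. We remove them by Curticapean's method of block interpolation [5].

**Lemma 6.** *Let $X$ be obtained from a three-attribute dataset of $N$ points by assigning multiplicities smaller than $2^L$. For every integer $D\ge1$, the number $\Omega_3(X)$ is a rational linear combination of at most*

$$(D+1)^{2(NL/D+L)}$$

*counts $\Omega_3(X')$, where each $X'$ has three attributes and at most $NL(D+1)^2$ points. Each dataset and coefficient, and a common denominator, can be computed in time polynomial in $N$, $D$ and $2^L$.*

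*Proof.* Using binary expansions, split each point into at most $L$ twins whose multiplicities are powers of two. Divide the resulting points into at most $NL/D+L$ blocks, each consisting of at most $D$ points of equal multiplicity.

Whether a function is monotone depends only on the set of labels used by each group of twins. For $M\ge1$ twins, the number of ways to use exactly a given set of one, two or three labels is

$$1,\qquad 2^M-2,\qquad 3^M-3\cdot2^M+3,$$

respectively. As a function of the common multiplicity $M$ of one block, the count is therefore a linear combination of the powers $z^M$ with

$$z\in Q=\{2^x3^y:x,y\ge0,\ x+y\le D\},\qquad |Q|\le(D+1)^2.$$

Let $M^*$ be the required multiplicity of this block. Solving a nonsingular Vandermonde system gives rationals $\lambda_M$ with

$$z^{M^*}=\sum_{M=1}^{|Q|}\lambda_Mz^M\qquad\text{for all }z\in Q.$$

The same identity holds for the count, whatever positive multiplicities the other blocks have. Apply it to every block in turn. □

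**Theorem 4.** *The following statements about deterministic algorithms are equivalent. The value of $\varepsilon$ may differ between them.*

1. *For some $\varepsilon>0$, $\Omega_3(X)$ can be computed in time $2^{O(n^{1-\varepsilon})}$ for $n$ points with three attributes.*
2. *For some $\varepsilon>0$, the satisfying assignments of a 3-CNF formula with $m$ clauses can be counted in time $2^{O(m^{1-\varepsilon})}$.*
3. *For some $\varepsilon>0$ and every fixed $k$, $\Omega_k(P)$ can be computed in time $2^{O(n^{1-\varepsilon})}$ for arbitrary posets with $n$ points.*

*Proof.* We may take $\varepsilon<1$ throughout. Clearly 3 implies 1.

*1 implies 2.* Given a formula, create two adjacent vertices $x,\bar x$ for each variable. Add a *checker* adjacent to both. For each clause, add a checker adjacent to its literals. The graph has size $O(m)$.

Fix an independent set of literals, and sum over its independent extensions by checkers, with a factor $-1$ for each checker used. The sum is 1 if every checker has a chosen neighbour, and 0 otherwise. The number of satisfying assignments is therefore $\sum_c(-1)^cI_c$, where $I_c$ counts the independent sets with $c$ checkers.

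Let the graph have $v$ vertices. Take $J=(v+1)^2$, with $h=v+1$ on checkers and $h=0$ on literals. A vertex set that spans $e$ edges and contains $c$ checkers has weight

$$(2^{v+1})^{(v+1)e+c}.$$

There are only $2^v$ vertex sets. So $I_0,\dots,I_v$ are the lowest $v+1$ digits of $Z$ in base $2^{v+1}$.

Since $\log Z$ is polynomial in $m$, we can apply Proposition 1 with $\delta Z<1$ and polynomial multiplicities. Then $Z=\lfloor\Omega_3(X)/C\rfloor$.

Use Lemma 6 with $N=O(m\log m)$, $L=O(\log m)$ and $D=\lceil m^{\varepsilon/4}\rceil$. It asks for $2^{O(m^{1-\varepsilon/4}\log^3m)}$ counts, on datasets of size $O(m^{1+\varepsilon/2}\log^2m)$. By 1, each takes time $2^{O(m^{1-\varepsilon/2})}$. The total time is $2^{O(m^{1-\varepsilon/5})}$.

*2 implies 3.* As in Theorem 3, it suffices to count lower sets. Put $\Delta=n^{\varepsilon/2}$. While some point is comparable to at least $\Delta$ others, branch on it using (1). Both branches remove a point, and we can designate one that removes at least $\Delta/2$ points.

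A path in the branching tree has length at most $n$ and takes at most $2n/\Delta$ designated branches. There are thus at most $(n+1)^{2n/\Delta}$ leaves. At a leaf, the lower sets are the solutions of at most $n\Delta$ implication clauses, with a factor 2 for each isolated point. By 2, they can be counted in time $2^{O(n^{1-\varepsilon/2})}$. The total time is $2^{O(n^{1-\varepsilon/3})}$. □

# Chapter 6. Conclusion and discussion

## 6.1 Conclusion

*How large must a dynamic program be?*

With two attributes and a fixed number of labels, polynomial size is enough. With three attributes and three labels, a subtraction-free program for the weighted count needs size $2^{\Theta(n)}$ in the worst case. It can improve on enumeration only in the constant of the exponent.

*Does it help to settle for an approximation?*

With three attributes and three labels, polynomial time is possible exactly if it is possible on general posets. This also applies to generating random classification functions, which Soons needs for his experiments.

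*Can an exact algorithm of any kind save a power of $n$ in the exponent?*

With two labels it can, by Theorem 1. With three labels, such a saving would carry over to all posets and to #3SAT. The same limit applies to exact label probabilities: for a minimal point $x$, the probability of label 0 is $\Omega_3(X\setminus\{x\})/\Omega_3(X)$, so $n$ such probabilities determine the count.

## 6.2 Further research

For three attributes and two labels, we have a running time of $2^{O(\sqrt n\log n)}$ and a subtraction-free lower bound of $2^{\Omega(\sqrt n)}$. It would be interesting to know whether a subtraction-free program of size $2^{O(\sqrt n)}$ always exists. We also leave approximate counting in this case open.

Our limits concern counts, probabilities and samples. They do not exclude a fast strategy that finds useful queries without computing any of these.
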